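# Pairwise Optimality in L1 Orthogonal Dictionary Learning: A Sharp Local Sample Threshold in the Sparse Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Zhu, Wakin and Tang showed that, at a fixed sparsity rate, $O(\log n)$ samples suffice for the true dictionary to pass a first-order test for $\ell_1$ minimization over the orthogonal group. Their proof applies the test to one pair of atoms at a time. We ask how many samples this test needs in order to single out the true dictionary among its neighbors. Let $L\ge n$ samples have Bernoulli-Gaussian coefficients of density $\theta\in[n^{\gamma-1},1-\gamma]$, with $\gamma,\varepsilon>0$ fixed. If $L\le(1-\varepsilon)\sqrt\theta\,n^{3/2}$, then with high probability there are wrong dictionaries arbitrarily close to the truth that pass the test and are fixed points of Jacobi's method with exact line search. If $L\ge(1+\varepsilon)\sqrt\theta\,n^{3/2}/(1-\theta)$, there are none within an inverse-polynomial radius, and the randomized Jacobi method converges locally at a linear rate. The two bounds match, including the constant, when $\theta\to0$. We also find the corresponding bounds for tests on blocks of up to $n^{1-\gamma}$ atoms.**

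## I. Introduction

Dictionary learning seeks a basis in which a given collection of signals is sparse. A standard approach minimizes the $\ell_1$ norm of the coefficients. The first theoretical question about it is whether the dictionary that generated the data can be told apart from nearby ones.

For orthogonal dictionaries in dimension $n$, Li, Zhu, Wakin and Tang [1] approach this question through the Karush-Kuhn-Tucker (KKT) conditions and obtain a sample bound logarithmic in $n$. Their proof verifies a matrix inclusion entry by entry, so the subgradient may change from one pair of atoms to the next. This pairwise condition is weaker than the KKT conditions, but it has a meaning of its own. It says that no rotation of two atoms is a descent direction. Such rotations are the moves of Jacobi's method, the natural coordinate descent on the orthogonal group.

We show how far an identifiability theory based on this condition can go. If each sample uses $k$ atoms on average, with $n^\gamma\le k=o(n)$, the true dictionary becomes an isolated solution of the pairwise condition at $(1+o(1))\,n\sqrt k$ samples. This is far above the roughly $n$ samples, up to logarithms, that make it a sharp local minimizer. Between these two sample sizes the optimization problem is locally well posed, yet Jacobi's method has wrong fixed points arbitrarily close to the solution.

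**Notation** For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. We write $|a|\cdot|x|=\sum_j|a_j||x_j|$, and $a_S$ is $a$ with the entries outside $S$ set to zero. We put $\operatorname{sgn}0=0$. The subdifferential $\operatorname{Sign}(Z)$ consists of the matrices with entries in $[-1,1]$ that equal $\operatorname{sgn}Z$ on the support of $Z$. Limits are taken as $n\to\infty$, and "with high probability" (whp) means with probability tending to one. An event is *negligible* if its probability decays faster than every power of $n$. Positive constants $c,C$ may depend on the fixed parameters $\gamma$ and $\varepsilon$.

## II. Problem Formulation

### A. Data model and learning algorithm

We observe
$$Y=D_\sharp X,\tag{1}$$
where $D_\sharp$ is an $n\times n$ orthogonal matrix and $X\in\mathbb R^{n\times L}$ is sparse. The task is to minimize $\|D^\top Y\|_1$ over orthogonal $D$. In terms of $Q=D^\top D_\sharp$, this reads
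$$\text{minimize } f(Q)=\|QX\|_1\quad\text{subject to } Q^\top Q=I.\tag{2}$$
The truth is $Q=I$, and $\|Q-I\|=\|D-D_\sharp\|$. We write $Z=QX$. The columns of $X$ and $Z$ are $x_l$ and $z_l$, with entries $x_{il}$ and $z_{il}$.

Let $G_{ij}(\phi)$ be the rotation by $\phi$ in coordinates $i,j$. A *Jacobi step* replaces $Q$ by $G_{ij}(\phi)Q$, where $\phi\in[-\pi/4,\pi/4]$ minimizes the objective. This line search is global, since the objective has period $\pi/2$ in $\phi$. The *randomized Jacobi method* draws an independent uniform pair at every step.

## III. Main Results

*a) KKT conditions:* A point $Q$ satisfies the KKT conditions of (2) if some $\Sigma\in\operatorname{Sign}(Z)$ has $\Sigma Z^\top=Z\Sigma^\top$; see [1, Eq. (11)].

*b) Blockwise conditions:* Call $Q$, or the corresponding dictionary, *$b$-stationary* if for every block $B\subset[n]$ of size $b$ there is $\Sigma\in\operatorname{Sign}(Z)$ with
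$$(\Sigma Z^\top-Z\Sigma^\top)_{B\times B}=0.\tag{3}$$
For skew-symmetric $V$, the right derivative of $f(e^{tV}Q)$ at $t=0$ is
$$f'(Q;V)=\max_{\Sigma\in\operatorname{Sign}(Z)}\langle\Sigma,VZ\rangle.\tag{4}$$
By convex separation, (3) is solvable exactly when $f'(Q;V)\ge0$ for all skew-symmetric $V$ supported on $B\times B$.

The case $b=n$ gives the KKT conditions. The case $b=2$ is the condition verified in [1, Eq. (16)]. The theorems of [1] must be read in this second sense, because of the following observation.

**Proposition 1.** *Let $X$ have iid Bernoulli-Gaussian entries of fixed density $\theta\in(0,1)$. If $1\le L\le\theta n/2$, then whp $D_\sharp$ violates the KKT conditions.*

### A. Local identifiability

**Assumption 1.** *Fix $\gamma\in(0,1/2)$ and $\varepsilon\in(0,1)$. The entries of $X$ are iid $\mathrm{BG}(\theta)$, that is, products of independent $\mathrm{Ber}(\theta)$ and $\mathcal N(0,1)$ variables. The parameters $\theta,b,L$ may depend on $n$ and satisfy*
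$$n^{\gamma-1}\le\theta\le1-\gamma,\qquad 2\le b\le n^{1-\gamma},\qquad L\ge n.$$

Put $k=\theta n$ and $s=b-1$, and define
$$L_b=nR,\qquad R=\sqrt k\;\frac{\mathbb E\sqrt{\mathrm{Bin}(s,\theta)}}{\theta s}.\tag{5}$$
In particular, $L_2=n\sqrt k=\sqrt\theta\,n^{3/2}$. In general, as shown in Lemma 5,
$$\tfrac12n^{\gamma/2}\le\Big(\frac1k+\frac sn\Big)^{-1/2}\le R\le\min\Big\{\sqrt k,\sqrt{n/s}\Big\}.\tag{6}$$

**Theorem 1.** *Under Assumption 1, there is a constant $r_0\in(0,1)$ such that the following hold whp.*

*(a) If $L\le(1-\varepsilon)L_b$, then for every integer $m\ge0$ there is a $b$-stationary dictionary $D$ with $\|D-D_\sharp\|=2^{-m}r_0$.*

*(b) If $L\ge(1+\varepsilon)L_b/(1-\theta)$, then $D_\sharp$ is the only $b$-stationary dictionary with $\|D-D_\sharp\|\le\rho:=1/(\sqrt n\log n)$.*

**Theorem 2.** *Under Assumption 1 with $b=2$, the following hold whp.*

*(a) If $L\le(1-\varepsilon)\sqrt\theta\,n^{3/2}$, the dictionaries in Theorem 1(a) can be chosen so that $\phi=0$ is the unique minimizer in every Jacobi step.*

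*(b) If $L\ge(1+\varepsilon)\sqrt\theta\,n^{3/2}/(1-\theta)$, then from every start with $\|D_0-D_\sharp\|\le n^{-4}$ the randomized Jacobi method satisfies*
$$\mathbb E\|D_T-D_\sharp\|\le(1-L^{-C})^T\quad\text{for all }T\ge0,$$
*where the expectation is over the pairs.*

Both thresholds are sharp when $\theta\to0$. For fixed $\theta$ the bounds differ by the factor $1/(1-\theta)$, and we do not determine the exact constant. We have not optimized the radii or the rate.

By (6), enlarging the blocks up to size $1/\theta$ changes the threshold by only a constant factor. Beyond that size, the threshold has order $n^{3/2}/\sqrt b$. Moreover, if $L/(n\log^2n)\to\infty$, Lemma 2(a) below shows that the spurious dictionaries within distance $\rho$ are not KKT points and have strictly larger objective than $D_\sharp$.

### B. Related work

- [1] shows that $D_\sharp$ satisfies the pairwise condition from $O(\log n)$ samples at fixed $\theta$. It does not examine which other dictionaries satisfy it. Theorem 1 shows that excluding the nearby ones takes $\Theta(n^{3/2})$ samples at fixed $\theta$.
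- [2]–[4] prove local optimality of a complete dictionary against all directions from $O(n\log n)$ samples at a fixed sparsity level. Our Lemma 2(a) is a statement of this kind, and we claim no novelty for it. [5] analyzes subgradient descent on the sphere. These results concern true stationary points and do not control blockwise ones.
- Jacobi-type methods are used for smooth objectives in [6], [7] and for nonsmooth sparsity objectives in [8], [9]. A related notion of block stationarity appears in [8]. It is classical that coordinate descent can stall on a nonsmooth, nonseparable function; see [10]. We know of no earlier bound, in either direction, on the sample size at which this stops happening near the true dictionary.
- The near-isometry in $\ell_1$ for very sparse vectors, used in Appendix C, is an idea from [11]. The contraction argument in Lemma 3 is standard [12] and was applied to dictionary learning in [13]. Our construction uses a singular value bound from [14].

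## IV. Proof

Put $p=1-\theta$ and $\mu=\sqrt{2/\pi}$. Let $x$ be a generic column of $X$, with law $P$ and support $S$, and define the norm
$$N(a)=\mathbb E|a\cdot x|=\mu\,\mathbb E\|a_S\|_2.$$
For $Z=QX$, define the margin
$$\Phi_i(w)=\sum_{l:\,z_{il}=0}|w\cdot z_l|-\Big|\sum_l\operatorname{sgn}(z_{il})\,w\cdot z_l\Big|.\tag{7}$$
The theorems follow from two lemmas, stated under Assumption 1 and proved in the appendix.

**Lemma 1.** *Let $L\le(1-\varepsilon)L_b$. There are constants $c_0,C_0$ such that, for every sufficiently small constant $r_0$, the following holds whp. For each $m\ge0$ there is an orthogonal $Q$ with $\|Q-I\|=2^{-m}r_0$ such that*
$$\Phi_i(w)\ge c_0\sqrt kR\,\|w\|_1\quad\text{for all }i\text{ and all }s\text{-sparse }w\text{ with }w_i=0,\tag{8}$$
$$\max_j\sum_l|z_{jl}-x_{jl}|\le C_0r_0\sqrt kR.\tag{9}$$

When $\|Q-I\|\le\rho$, write $Q=e^A$ with $A$ skew-symmetric and $\|A\|\le2\rho$. Let $a_i$ be the rows of $A$, and put $N_A=\sum_iN(a_i)$. By Lemma 5, $N_A\ge\mu\theta\|Q-I\|$. Let $A_B$ be $A$ with the entries outside $B\times B$ set to zero.

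**Lemma 2.** *Whp the following hold uniformly over $\|Q-I\|\le\rho$.*

*(a) If $L/(n\log^2n)\to\infty$, then for every $\Sigma\in\operatorname{Sign}(Z)$,*
$$(p-o(1))LN_A\le f(Q)-f(I)\le2LN_A,\qquad\langle\Sigma,AZ\rangle\ge(p-o(1))LN_A.\tag{10}$$

*(b) If $L\ge(1+\varepsilon)L_b/p$, then for a uniform block $B$ of size $b$ and all $0<t\le L^{-C}$,*
$$\mathbb E_Bf(e^{-tA_B}Q)\le f(Q)-c\,t\,n^{-2}LN_A.\tag{11}$$

A heuristic explains the threshold for $b=2$ and small $\theta$. A wrong atom can be orthogonal to about $n$ samples. These create a kink of size $\mu\theta n$ in every pair direction. The remaining samples pull the atom toward the truth with a force of Euclidean size $\mu\sqrt\theta L$. If the error is spread evenly over all pairs, each pair feels only $\mu\sqrt\theta L/\sqrt n$. The two effects balance at $L=\sqrt\theta\,n^{3/2}$.

To reach this balance we need about $n^2$ zeros, although the orthogonal group has dimension below $n^2/2$. We obtain them from a rotation with $Q-I$ of bounded rank that fixes almost $n$ samples. These samples are selected so that the error can still be spread almost evenly.

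### A. Proof of Theorem 1

For (a), take $Q$ from Lemma 1. If $V$ is skew-symmetric and supported on a block, its rows $v_i$ are $s$-sparse and vanish at coordinate $i$. By (4) and (8),
$$f'(Q;V)\ge\sum_i\Phi_i(v_i)\ge c_0\sqrt kR\,\|V\|_1.$$
Hence $Q$ is $b$-stationary.

For (b), both parts of Lemma 2 apply, by (6). By (10), $I$ is a local minimizer, so it is $b$-stationary. If $0<\|Q-I\|\le\rho$, letting $t\downarrow0$ in (11) shows that $f'(Q;-A_B)<0$ for some block $B$. ∎

### B. Proof of Theorem 2

Write $G=G_{ij}(\phi)$ with $|\phi|\le\pi/4$. Convexity of the absolute value gives
$$f(GQ)-f(Q)\ge|\sin\phi|\,\big(\Phi_i(e_j)+\Phi_j(e_i)\big)-\phi^2\max_h\sum_l|z_{hl}|.\tag{12}$$

We first show that whp $f(G)-f(I)\ge c\theta L|\phi|$ for all pairs and all $|\phi|\le\pi/4$. At $Q=I$, Lemma 3 gives $\Phi_i(e_j)=(p\mu+o(1))\theta L$, so (12) proves the claim for $|\phi|$ below a small constant. For the remaining $\phi$, Lemma 3 gives, uniformly,
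$$f(G)-f(I)=2p\mu\theta L(\cos\phi+|\sin\phi|-1)+o(\theta L),$$
which proves the claim there too. Comparing rows $i,j$ of $Z$ with those of $X$, we conclude that
$$f(GQ)\le f(Q)\quad\Longrightarrow\quad\theta L|\phi|\le C\max_h\sum_l|z_{hl}-x_{hl}|.\tag{13}$$

For (a), take $Q$ from Lemma 1 and note that $\sqrt kR=k\le\theta L$. If $f(GQ)\le f(Q)$, then (9) and (13) give $\theta L|\phi|\le Cr_0k$. By (8) and (12),
$$f(GQ)-f(Q)\ge c_0k|\phi|-C\theta L\phi^2\ge(c_0-Cr_0)k|\phi|.$$
For small $r_0$ this forces $\phi=0$.

For (b), let $\mathcal U$ be the set of $Q$ with $\|Q-I\|\le\rho$ and $f(Q)-f(I)\le\theta Ln^{-2}$. Every row of $Z-X$ has $\ell_1$ norm at most $\sqrt n\,\theta L\|Q-I\|$, so the starting point lies in $\mathcal U$. On $\mathcal U$, (10) gives $\|Q-I\|\le Cn^{-2}$, and then (13) gives $|\phi|\le Cn^{-3/2}$. Thus a Jacobi step maps $\mathcal U$ into itself.

An exact line search does at least as well as the step in (11). By (10) and (11), each step therefore multiplies the expected gap $f(Q)-f(I)$ by at most $1-L^{-C}$. The lower bound in (10) converts this into the stated bound on the distance. ∎

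## Appendix

### A. Technical Tools

**Lemma 3 (Uniform concentration).** *Let $y_l$ be at most $L$ iid vectors in $\mathbb R^n$ whose coordinates have $r$th absolute moments at most $2\theta\,r!$ for all integers $r\ge2$. Put $\Delta=C\sqrt{\theta L}\log n$. With probability at least $1-n^{-5}$, for every $a$, both $\sum_la\cdot y_l$ and $\sum_l|a\cdot y_l|$ are within $\Delta\|a\|_1$ of their means.*

*Proof.* Let $q=\lceil\log n\rceil$, and let $\epsilon_l$ be independent random signs. By Bernstein's inequality, each coordinate of $\sum_l(y_l-\mathbb Ey_l)$ and of $\sum_l\epsilon_ly_l$ has $L^q$ norm at most $Cq\sqrt{\theta L}$. Taking the maximum over coordinates costs a factor at most $e$. By symmetrization and contraction [12, Thm. 4.12], the supremum over $\|a\|_1\le1$ of the second deviation has $L^q$ norm at most four times that of $\|\sum_l\epsilon_ly_l\|_\infty$. Markov's inequality finishes the proof. ∎

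In particular, whp every row of $X$ has $\ell_1$ norm $(1+o(1))\mu\theta L$. Also, whp all nonzero entries of $X$ have modulus in $[L^{-3},L]$, so that $\|x_l\|_2\le L^{3/2}$. We use these facts freely.

**Lemma 4 (Smallest singular value; a case of [14, Cor. 1.3]).** *Fix $y\in(0,1)$ and $\gamma'>0$. Let $W$ be a $d\times\lfloor yd\rfloor$ matrix with iid $\mathrm{BG}(\theta)$ entries, where $\theta d\ge d^{\gamma'}$. There is $c>0$ such that the smallest singular value of $W$ is at least $c\sqrt{\theta d}$ with probability tending to one as $d\to\infty$.*

Given $i$ and a vector $a$ with $a_i=0$, let $J$ be a uniform $s$-subset of $[n]\setminus\{i\}$, and set
$$\psi_a(x)=\frac{n-1}s\,\mathbb E_J|a_J\cdot x|.$$
This is a seminorm in each of $a$ and $x$, and $\psi_a(x)\le|a|\cdot|x|$.

**Lemma 5 (Expectations).** *The bounds (6) hold, and so do the following.*

*(i) $\mu\theta\|a\|_2\le N(a)\le\min\{\sqrt\theta\|a\|_2,\ \theta\|a\|_1\}$.*

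*(ii) $\|a\|_1\le C\sqrt{n/\theta}\,N(a)$. If $a$ is $s$-sparse, then $nN(a)\ge\mu\sqrt kR\,\|a\|_1$.*

*(iii) $\mathbb E\psi_a(x)\le(1+o(1))R\,N(a)$, uniformly in $a$.*

*Proof.* The lower bound in (i) follows from $\|a_S\|_2\ge\|a_S\|_2^2/\|a\|_2$. The upper bounds follow from Jensen's inequality and the triangle inequality.

For $U\ge0$, Hölder's inequality gives
$$\mathbb E\sqrt U\ge(\mathbb EU)^{3/2}/(\mathbb EU^2)^{1/2}.\tag{14}$$
Hence $\theta d/\sqrt{1+\theta d}\le\mathbb E\sqrt{\mathrm{Bin}(d,\theta)}\le\min\{\theta d,\sqrt{\theta d}\}$, which gives (6).

The norm $N$ is invariant under signed permutations. Averaging over them gives $N(a)\ge\mu\|a\|_1\mathbb E\sqrt{\mathrm{Bin}(d,\theta)}/d$ for $d$-sparse $a$. Taking $d=n$ and $d=s$ proves (ii).

For (iii), let $\chi(r)=\mathbb E\|a_{J_r}\|_2/\sqrt r$, where $J_r$ is a uniform $r$-subset of $[n]\setminus\{i\}$. Sampling $J_r$ inside $J_{r+1}$ and applying Jensen's inequality shows that $\chi$ is nondecreasing. With $r_*=\lfloor k-k^{2/3}\rfloor$, this gives $N(a)\ge(1-o(1))\mu\sqrt k\,\chi(r_*)$. The set $S\cap J$ is uniform given its size. That size is $\mathrm{Bin}(s,\theta)$, and it exceeds $r_*$ only on a negligible event. Therefore
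$$\mathbb E\psi_a(x)\le\mu\sqrt kR\,\chi(r_*)+n^{-2}\|a\|_2\le(1+o(1))R\,N(a).\qquad∎$$

### B. Proof of Lemma 1

Let $\zeta=\varepsilon/8$. Since $L\le nR$, (6) gives $\Delta=o(\sqrt kR)$.

Call $v$ *$\kappa$-flat* if $\|v\|_\infty\le\kappa\|v\|_2/\sqrt n$. For a fixed $\kappa$-flat $v$ with $\kappa=O(\log n)$, Chernoff's bound gives
$$\|v_S\|_2^2\ge(1-o(1))\,\theta\|v\|_2^2\quad\text{outside a negligible event.}\tag{15}$$
All variables integrated below have polynomially bounded second moments, so negligible events do not affect the estimates.

**Marking the samples.** Suppose that $\nu$ is a measure of mass $|\nu|\le1$, that $\omega\le1/2$, and that $\omega\nu\le P$. We may then generate the columns of $X$ independently as follows. With probability $\omega|\nu|$, a column is *marked* and drawn from $\nu/|\nu|$. Otherwise it is drawn from
$$P'=\frac{P-\omega\nu}{1-\omega|\nu|}\le2P.$$

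We will build a skew-symmetric matrix $A$, with $c\le\|A\|\le2$, that annihilates the marked columns and does not depend on the values of the others. We then take $Q=e^{\tau A}$, where $\tau\le C2^{-m}r_0$ is chosen so that $\|Q-I\|=2^{-m}r_0$. Thus $z_l=x_l$ for every marked $l$. Write $E=Q-I$. Let $q_i$ be row $i$ of $Q$, and let $v_i$ be $q_i$ with its $i$th entry set to zero.

**Construction in case I: $L\le n\sqrt R$.** Take $\nu=P$ and $\omega=n/(2L)$. Whp the orthogonal complement of the marked columns has dimension at least $n/3$. Project two independent standard Gaussian vectors onto it. Whp they span a plane with an orthonormal basis $u_1,u_2$ whose entries are $O(\log n/\sqrt n)$.

Set $A=u_1u_2^\top-u_2u_1^\top$. The rows of $A$ and $E$ lie in this plane. Hence the rows of $A$ and the vectors $v_i$ are $O(\log n)$-flat, and $n\|E\|_{\max}=O(\log^2n)$.

**Construction in case II: $L>n\sqrt R$.** Split $[n]$ into $K=\lceil1/\zeta\rceil$ groups $\mathcal G_g$ of nearly equal size. In each group, choose a reserve $\mathcal G'_g$ of size $\lfloor\zeta n/K\rfloor$. Let $F$ be the set of unreserved coordinates, so that $|F|\ge(1-\zeta)n$.

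Draw $x'\sim P$ with support $S$, and draw $\xi$ independently and uniformly from $[-\sqrt k/\log n,\sqrt k/\log n]^K$. Put
$$\sigma_g=\sum_{j\in F\cap\mathcal G_g}x'_j,\qquad n_g=|S\cap\mathcal G'_g|.$$
Call $x'$ *good* if $|\sigma_g|\le(1+\zeta^{-1/2})\sqrt k$ and $\zeta k/(2K)\le n_g\le k$ for all $g$.

For good $x'$, form $\hat x$ by adding a common shift to the nonzero entries in each reserve, chosen so that $\sum_{j\in\mathcal G_g}\hat x_j=\xi_g$. Outside a negligible event, all shifts are $O(\eta)$, where $\eta=\log n/\sqrt k$. Define
$$\nu(\cdot)=\mathbb P(x'\text{ is good and }\hat x\in\cdot).$$

To compare $\nu$ with $P$, condition on $S$ and $x'_F$, which determine whether $x'$ is good. The nonzero entries in $\mathcal G'_g$ split into their sum, of law $\mathcal N(0,n_g)$, and an independent centered part. The shift keeps the centered part. It makes the sum uniform on an interval of length $2\sqrt k/\log n$ around $-\sigma_g$. For good $x'$, the Gaussian density is at least $c/\sqrt k$ on this interval. Hence $\nu\le C(\log n)^KP$, and for large $n$ we may take
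$$\omega=(1-2\zeta)n/L\le R^{-1/2}.$$

We realize the marking by making each index a *candidate* with probability $\omega$, drawing $(x',\xi)$ for it, and marking it if $x'$ is good. Whp there are at most $(1-\frac32\zeta)n$ candidates. Let $W$ consist of the marked columns restricted to $F$. It is a column submatrix of the iid matrix formed by the candidates. By Lemma 4, the rows of $W(W^\top W)^{-1}$ have norm $O(1/\sqrt k)$.

Let $\xi^{(g)}$ list the values of $\xi_g$ over the marked columns, and set
$$u_g=\mathbf 1_{\mathcal G_g}-W(W^\top W)^{-1}\xi^{(g)},$$
where the second term is extended by zero outside $F$. Then $u_g$ is orthogonal to every marked column. Given $W$, the entries of $\xi^{(g)}$ are independent, symmetric and bounded by $\sqrt k/\log n$. Hoeffding's inequality therefore gives $\|u_g-\mathbf 1_{\mathcal G_g}\|_\infty=o(1)$ whp. Define
$$A=\frac1n\sum_{g<h}(u_gu_h^\top-u_hu_g^\top).$$

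For $i\in\mathcal G_g$ and $j\in\mathcal G_h$, we have $nA_{ij}=\operatorname{sgn}(h-g)+o(1)$. Since $A$ has rank at most $K$, it follows that $c\le\|A\|\le2$. The entries of $A^r$ are at most $2^r/n$ in modulus, so
$$E_{ij}=\frac\tau n\big(\operatorname{sgn}(h-g)+o(1)+O(\tau)\big).$$
Consequently $n\|E\|_{\max}\le Cr_0$, and the rows of $A$ and the vectors $v_i$ are $(1+\zeta+Cr_0)$-flat.

**Proof of (9).** By Lemma 3 and Lemma 5(i),
$$\max_j\sum_l|z_{jl}-x_{jl}|\le\big(\theta L/\sqrt k+\Delta\big)\,n\|E\|_{\max}.\tag{16}$$
This is $o(\sqrt kR)$ in case I, and at most $Cr_0\sqrt kR$ in case II.

**Lower bound on the first term of (7).** Let $w$ be $s$-sparse with $w_i=0$. We keep only the marked columns. By Lemma 3,
$$\sum_{l:\,z_{il}=0}|w\cdot z_l|\ge\omega L\int\mathbf 1_{\{x_i=0\}}|w\cdot x|\,d\nu-\Delta\|w\|_1.$$
In case I, the integral equals $pN(w)$.

In case II, replacing $\hat x$ by $x'$ costs $O(\theta\eta\|w\|_1)$, which is $o(N(w))$ by Lemma 5(ii). The conditions on $n_g$ fail only on a negligible event. Now condition on the at most $b$ coordinates of $x'$ in $\operatorname{supp}w\cup\{i\}$. Since $\theta b\le kn^{-\gamma}$, outside a negligible event they contribute at most $\sqrt k$ in modulus to each $\sigma_g$. The remaining parts of the $\sigma_g$ have total variance at most $k$. By Chebyshev's inequality, the conditions on $\sigma_g$ then hold with conditional probability at least $1-\zeta$. So the integral is at least $(1-\zeta-o(1))pN(w)$.

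By Lemma 5(ii), we obtain
$$\sum_{l:\,z_{il}=0}|w\cdot z_l|\ge(\alpha-o(1))\,p\mu\sqrt kR\,\|w\|_1,\tag{17}$$
where $\alpha=1/2$ in case I and $\alpha=1-3\zeta$ in case II.

**Upper bound on the second term of (7).** Fix $\tau$ and $j\ne i$, and regard $Q$ as fixed. Integrating over the Gaussian values gives
$$\int\operatorname{sgn}(q_i\cdot x)x_j\,dP=\mu\theta\,\mathbb E\Big[\frac{Q_{ij}}{\|(q_i)_S\|_2}\ \Big|\ j\in S\Big],$$
with $0/0=0$. The ratio never exceeds one in modulus. If $i\in S$, its denominator is at least $1/2$. If $i\notin S$, we apply (15) to $v_i$. For $\kappa$-flat $v_i$, this gives
$$\Big|\int\operatorname{sgn}(q_i\cdot x)x_j\,dP\Big|\le(1+o(1))\frac{p\mu\theta\kappa}{\sqrt k}+2\theta\|E\|_{\max}.\tag{18}$$

In case II, we must also show that marking creates no significant bias:
$$\Big|\int\operatorname{sgn}(q_i\cdot x)x_j\,d\nu\Big|+\Big|\int\operatorname{sgn}(x_i)x_j\,d\nu\Big|\le C\theta\eta.\tag{19}$$
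Row $i$ of $E$ is a nonzero combination $\sum_g\lambda_gu_g=\sum_g\lambda_g\mathbf 1_{\mathcal G_g}+d$. Here $d$ is supported on $F$, and $\|d\|_\infty\le\|\lambda\|_\infty\le C/n$. Thus
$$q_i\cdot\hat x=\hat x_i+\lambda\cdot\xi+d\cdot x'.$$
Outside a negligible event, the last two terms are $O(\eta)$.

In the first integral of (19), we replace $\hat x_j$ by $x'_j$. When $x'_i\ne0$, we also replace $\operatorname{sgn}(q_i\cdot\hat x)$ by $\operatorname{sgn}x'_i$; the two differ only if $|x'_i|=O(\eta)$. Each replacement costs $O(\theta\eta)$. What remains is $\mathbb E[Hx'_j]$, where
$$H=\mathbf 1_{\{x'\text{ good}\}}\big(\operatorname{sgn}x'_i+\mathbf 1_{\{x'_i=0\}}\operatorname{sgn}(\lambda\cdot\xi+d\cdot x')\big).$$

Condition on $|x'_j|$ and flip the sign of $x'_j$. This can change $H$ in two ways.

1. It can change whether $x'$ is good. Given a typical support, the rest of the relevant $\sigma_g$ is Gaussian with variance at least $ck$. So this has probability at most $C|x'_j|/\sqrt k$, up to a negligible term.
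2. It can change the last sign. The density of $\lambda\cdot\xi$ is at most $\eta/(2\|\lambda\|_\infty)$, so this has probability at most $\eta|x'_j|$.

By symmetry of $x'_j$, we get $|\mathbb E[Hx'_j]|\le C\eta\,\mathbb E(x'_j)^2=C\theta\eta$. The second integral is treated in the same way, without the last term of $H$. This proves (19).

Now apply Lemma 3 to $\sum_l\operatorname{sgn}(z_{il})x_{jl}$ in two parts. The marked part is $\sum_l\mathbf 1_{\{l\text{ marked}\}}\operatorname{sgn}(x_{il})x_{jl}$. Its mean is zero in case I and $O(n\theta\eta)$ in case II.

For the unmarked part, condition on the marks and on $A$. The unmarked columns are then iid with law $P'$, and whp their number is $(1+o(1))(1-\omega|\nu|)L$. In case I, $P'=P$. In case II, their conditional mean contribution is
$$(1+o(1))\,L\int\operatorname{sgn}(q_i\cdot x)x_j\,d(P-\omega\nu).$$
Note that $n\theta\eta=o(\sqrt kR)$ and $\theta L/\sqrt k\le(1-\varepsilon)\sqrt kR$. Combining (16), (18) and (19), we get, for all $j\ne i$,
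$$\frac1{\sqrt kR}\Big|\sum_l\operatorname{sgn}(z_{il})z_{jl}\Big|\le\begin{cases}o(1)&\text{in case I},\\(1+\zeta)(1-\varepsilon)p\mu+Cr_0+o(1)&\text{in case II}.\end{cases}\tag{20}$$

**All scales at once.** Only the estimate for the unmarked part uses an event that depends on $\tau$. A union bound covers the $O(\log n)$ values of $\tau$ down to the first one below $L^{-5}$.

By (15) and $P'\le2P$, whp $|a_i\cdot x_l|\ge L^{-3}\|a_i\|_2$ for all rows $a_i$ of $A$ and all unmarked $l$. Also,
$$z_{il}=x_{il}+\tau\,a_i\cdot x_l+O(\tau^2\|a_i\|_2L^{3/2}).$$
Hence $\operatorname{sgn}Z$ is constant over $0<\tau\le L^{-5}$, and so is $\sum_l\operatorname{sgn}(z_{il})x_{jl}$. Thus (20) holds for every $m$.

**Putting together.** We have $(1-3\zeta)-(1+\zeta)(1-\varepsilon)\ge\varepsilon/2$ and $p\ge\gamma$. For small $r_0$, (17) and (20) give (8) with $c_0=\gamma\mu\varepsilon/4$. ∎

### C. Proof of Lemma 2

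By Lemma 5(ii), $\Delta\|a\|_1=o(L)N(a)$. Lemma 3 therefore gives $\sum_l|a\cdot x_l|=(1+o(1))LN(a)$ for all $a$. For all $i$ and all $a$ whose $i$th entry is zero, it also gives
$$\sum_{l:\,x_{il}=0}|a\cdot x_l|=(p+o(1))LN(a),\qquad\sum_l\operatorname{sgn}(x_{il})\,a\cdot x_l=o(L)N(a).\tag{21}$$

We need two error bounds, both consequences of Lemma 5 and $\rho\sqrt n\to0$. If $\|a'\|_2\le C\rho\|a\|_2$ and $\|Q-I\|\le\rho$, then
$$\sum_l|a'|\cdot|x_l|\le\theta L\|a'\|_1=o(L)N(a),\qquad\sum_l|a|\cdot|z_l-x_l|\le2L\sqrt\theta\rho\|a\|_1=o(L)N(a).\tag{22}$$

**Proof of (a).** Both $Q-I-A$ and $AQ-(Q-I)$ have the form $AM$ with $\|M\|\le C\rho$. Applying (22) row by row gives
$$\|Z-X-AX\|_1+\|AZ-(Z-X)\|_1=o(L)N_A.$$
By convexity and (21), $\|X+AX\|_1-\|X\|_1\ge(p-o(1))LN_A$. By the triangle inequality, the same difference is at most $(1+o(1))LN_A$. This proves the bounds on $f(Q)-f(I)$. The last claim in (10) follows from the subgradient inequality $\langle\Sigma,Z-X\rangle\ge f(Q)-f(I)$.

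**The main estimate for (b).** Put $\zeta=\gamma\varepsilon/40$ and $\delta=L^{-20/\zeta}$. Given $i$, a scalar $\alpha$, and a nonzero vector $v$ whose $i$th entry is zero, let
$$\mathcal Z=\{l:\ |\alpha x_{il}+v\cdot x_l|\le\delta\|v\|_2\}.$$
We show that whp, for all such choices,
$$\sum_{l\in\mathcal Z}\big(|v\cdot x_l|+\psi_v(x_l)\big)\le(L_b+10\zeta L)\,N(v).\tag{23}$$

Normalize $\|v\|_2=1$, and let $S_l$ be the support of $x_l$. Samples with $\|v_{S_l}\|_\infty\le L^{-3}$ contribute at most $2=o(L)N(v)$ in total. Let $\mathcal Z'$ consist of the other elements of $\mathcal Z$.

*Step 1: $|\mathcal Z'|\le(1+\zeta)n$.* If $|\alpha|>L^6$, then $x_{il}=0$ on $\mathcal Z$, and for this count we may replace $\alpha$ by zero. So assume $|\alpha|\le L^6$. Round $v+\alpha e_i$ to a point $w$ of the grid $\delta L^{-2}\mathbb Z^n$. Each $l\in\mathcal Z'$ then satisfies $|w\cdot x_l|\le2\delta$ and $\|w_{S_l}\|_\infty\ge L^{-3}/2$.

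For fixed $w$, these events are independent over $l$, and each has probability at most $4\delta L^3$. With $m=\lceil(1+\zeta)n\rceil$, the probability that $m$ of them occur for some grid point is at most
$$(3L^8/\delta)^n(4\delta L^4)^m\le(48L^{16}\delta^\zeta)^n=o(1).$$

*Step 2: concentration over small sets.* Put $\|w\|_*=\max\{\sqrt\theta\|w\|_2,\|w\|_\infty\}$. Let $g$ be $\psi_w$ or $x\mapsto|w\cdot x|$. We claim that whp, for all $i$, all $w$ with $w_i=0$, and all sets $\mathcal T$ of at most $2n$ samples,
$$\sum_{l\in\mathcal T}\big(g(x_l)-\mathbb Eg\big)\le Cn\log L\,\|w\|_*.\tag{24}$$

Suppose $\|w\|_*\le1$. The function $g$ is $|w_j|$-Lipschitz in coordinate $j$. Exposing the coordinates of $x$ in turn gives martingale differences bounded by $|w_j|(|x_j|+\theta)$. Each has conditional exponential moment at most $1+C\theta w_j^2$, so $\mathbb Ee^{g-\mathbb Eg}\le e^C$.

Markov's inequality and a union bound now give the bound $Cn\log L$ for all $e^{O(n\log L)}$ choices of $i$, $\mathcal T$ and such $w\in L^{-3}\mathbb Z^n$. Rounding a general $w$ toward zero changes the sum by $O(1)$. Homogeneity gives (24). By (6), $n\log L=o(L)$.

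*Step 3: the small entries of $v$.* Let $h=\lfloor\zeta/\theta\rfloor$. Write $v=v'+v''$, where $v'$ keeps the $h$ entries of largest modulus.

At least $h+1$ entries of $v$ have modulus at least $\|v''\|_\infty$, and $S$ meets them with probability at least $\zeta/2$. Thus $\|v''\|_\infty\le CN(v)$. If $\sqrt\theta\|v''\|_2>\|v''\|_\infty$, then (14) with $U=\|v''_S\|_2^2$ gives $N(v)\ge\mu\sqrt{\theta/2}\,\|v''\|_2$. In either case, $\|v''\|_*\le CN(v)$.

Step 1, (24) and Lemma 5(iii) now give
$$\sum_{l\in\mathcal Z'}|v''\cdot x_l|=o(L)N(v),\qquad\sum_{l\in\mathcal Z'}\psi_{v''}(x_l)\le\big((1+\zeta)L_b+o(L)\big)N(v).\tag{25}$$

*Step 4: the large entries of $v$.* We may assume $h\ge1$, so that $\theta\le\zeta$. Considering supports that meet $\operatorname{supp}v'$ exactly once gives $N(v')\ge(1-\zeta)\mu\theta\|v'\|_1$. Hence
$$\sum_l\big(|v'|\cdot|x_l|-|v'\cdot x_l|\big)\le(2\zeta+o(1))LN(v).$$
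The summands are nonnegative, so the same bound holds for the sum over $\mathcal Z'$.

If $l\in\mathcal Z'$ and $x_{il}=0$, then $|v\cdot x_l|\le\delta$. By (21) and (25),
$$\sum_{l\in\mathcal Z'}|v'\cdot x_l|\le\sum_{l\in\mathcal Z'}|v''\cdot x_l|+2n\delta+\sum_{l:\,x_{il}\ne0}|v\cdot x_l|\le(\theta+o(1))LN(v).$$
Therefore $\sum_{l\in\mathcal Z'}|v'|\cdot|x_l|\le4\zeta LN(v)$. This bounds the sums of both $|v'\cdot x_l|$ and $\psi_{v'}(x_l)$ over $\mathcal Z'$. Together with (25) and $L_b\le L$, it proves (23).

**Putting together.** Rows with $a_i=0$ do not move, and we omit them. For the others, let $v_i$ be row $i$ of $Q$ with its diagonal entry set to zero. Then $\|v_i-a_i\|_2\le C\rho\|a_i\|_2$, so $N(v_i)=(1+o(1))N(a_i)$. Let $\mathcal Z_i=\{l:|z_{il}|\le\delta\|v_i\|_2\}$. By (22) and (23),
$$\sum_{l\in\mathcal Z_i}\big(|a_i\cdot z_l|+\psi_{a_i}(z_l)\big)\le\big(L_b+10\zeta L+o(L)\big)N(a_i).\tag{26}$$

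Put $\beta=b(b-1)/(n(n-1))\ge n^{-2}$. Then
$$\mathbb E_BA_B=\beta A,\qquad\mathbb E_B|(A_BZ)_{il}|=\beta\psi_{a_i}(z_l).$$
Let $0<t\le\delta L^{-2}$. Replacing $e^{-tA_B}$ by $I-tA_B$ changes the $\ell_1$ norm of row $i$ of $e^{-tA_B}Z$ by at most $t^2\|a_i\|_2L^{5/2}=o(t\beta L)N(a_i)$.

For $l\notin\mathcal Z_i$, the entry $z_{il}-t(A_BZ)_{il}$ has the same sign as $z_{il}$. For $l\in\mathcal Z_i$, we use the triangle inequality. This gives
$$\frac{\mathbb E_Bf(e^{-tA_B}Q)-f(Q)}{t\beta}\le-\langle\operatorname{sgn}Z,AZ\rangle+\sum_i\sum_{l\in\mathcal Z_i}\big(|a_i\cdot z_l|+\psi_{a_i}(z_l)\big)+o(L)N_A.$$
By (10) and (26), the right side is at most $(-pL+L_b+10\zeta L+o(L))N_A$. Since $pL-L_b\ge\gamma\varepsilon L/2$ and $10\zeta=\gamma\varepsilon/4$, we obtain (11). ∎

### D. Proof of Proposition 1

A $\mathrm{BG}(\theta)$ vector lies in a given subspace of codimension $d$ with probability at most $(1-\theta)^d$, because $d$ of its coordinates would be determined by the others.

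Condition on $x_1$. Whp its support $S_1$ has size at least $3\theta n/4$, and $x_1$ is not parallel to $\operatorname{sgn}x_1$. Exposing the other columns in turn shows that the restrictions of $\operatorname{sgn}x_1,x_1,\dots,x_L$ to $S_1$ are linearly independent, except with probability at most $L(1-\theta)^{\theta n/4}$.

On this event $X$ has full column rank, so $\Sigma X^\top=X\Sigma^\top$ would imply $\Sigma=X\Sigma^\top X(X^\top X)^{-1}$. The first column of $\Sigma$ would then lie in the column span of $X$. Since it equals $\operatorname{sgn}x_1$ on $S_1$, this contradicts the linear independence. ∎
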